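\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amssymb,amsmath}

\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supN}{supN}
\DeclareMathOperator{\supRO}{supRO}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Normality Theorem of Hierarchical Supervisory Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Komenda and Masopust proved that the supremal normal sublanguage for a nonblocking plant can be computed on an abstraction, provided that the plant is {\em modified observation consistent\/} (MOC) and the high-level solution does not conflict with the plant. We give a short, self-contained proof of this theorem. Under MOC, the abstraction commutes with the operator that defines normality, and each of the two required inclusions is one substitution into this identity. The identity is strictly weaker than MOC. For plants with all strings marked, it is equivalent to the preservation of the supremal normal sublanguages of all prefix-closed specifications. We also show by an example that MOC does not imply the inclusion claimed for supremal relatively observable sublanguages.
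\end{abstract}

\end{frontmatter}

\section{Introduction}
  A supervisor for a large discrete-event system is often easier to compute for an abstraction of the system than for the system itself. Hierarchical supervisory control, which goes back to \cite{ZW90}, asks when nothing is lost in this way. For complete observation, \cite{WW96} gave a condition for nonblockingness, and \cite{SB11} studied conditions for maximal permissiveness.

  Under partial observation, synthesis usually relies on the supremal normal sublanguages of \cite{LW88}. \cite{KM10} transferred them between the levels for prefix-closed languages and abstractions that keep every observable event. \cite{B11} introduced {\em observation consistency\/} (OC) to handle more general abstractions. \cite{KM20} found that OC does not preserve supremality and strengthened it to {\em modified observation consistency\/} (MOC). Their main theorem says that, for a nonblocking MOC plant, the high-level supremal normal sublanguage composed with the plant equals the low-level one, whenever this composition is nonconflicting. This is their Theorem~11 as corrected in the errata, and Theorem~13 of \cite{KM23}.

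  The same paper considers the verification of the conditions. \cite{M26a} have since proved that OC and MOC are undecidable for finite automata, and \cite{M26b} has given a simpler proof of the complexity result for local observation consistency. We do not deal with verification here.

  In this paper, we prove the main theorem, with no additional hypothesis, from a single identity (Theorem~\ref{main}). The earlier proofs use a separate argument for each inclusion. One is an auxiliary result on projections of normal languages. For the other, \cite{KM20} appeal to a result of \cite{B11}, whereas \cite{KM23} calculate with parallel compositions, as in the proof that nonconflicting composition preserves normality \citep[Lemma~12]{KMS14}. Our first inclusion is their first argument written as an equation. The simplification is that the same equation gives the second inclusion, so that no result on normality of compositions is needed.

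  Then we determine what the identity requires of the plant. The resulting condition is strictly weaker than MOC and can replace it in the theorem. It is also necessary if all strings of the plant are marked and the conclusion is to hold for all prefix-closed specifications (Theorem~\ref{exact}). Finally, we show that the companion statement for relative observability, Theorem~13 of \cite{KM20}, is false (Example~\ref{exRO}).

  The underlying ideas are classical. Mapping equivalence classes onto equivalence classes is the defining property of a bounded morphism between equivalence relations in modal logic \citep{BRV01}, and transferring fixed points along a commuting map is standard in abstract interpretation \citep{CC79}. Other reformulations of MOC, used for verification, appear in \cite{KM23} and \cite{M26a}.

\section{Preliminaries and Definitions}
  Let $\Sigma$ be an alphabet with observable events $\Sigma_o\subseteq\Sigma$ and high-level events $\Sigma_{hi}\subseteq\Sigma$. The empty string is $\eps$, and $\overline{X}$ is the set of all prefixes of the strings of a language $X$. A {\em projection\/} erases the events that are not in its target alphabet. We use the projections
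  \begin{align*}
    P&\colon\Sigma^*\to\Sigma_o^*, & P_{hi}&\colon\Sigma_{hi}^*\to(\Sigma_o\cap\Sigma_{hi})^*,\\
    Q&\colon\Sigma^*\to\Sigma_{hi}^*, & Q_o&\colon\Sigma_o^*\to(\Sigma_o\cap\Sigma_{hi})^*.
  \end{align*}
  They satisfy $P_{hi}Q=Q_oP$, and each of them commutes with the prefix closure; for instance, $Q(\overline X)=\overline{Q(X)}$.

  The {\em parallel composition\/} of $Y\subseteq\Sigma_{hi}^*$ and $Z\subseteq\Sigma^*$ is
  \[
    Y\|Z=\{s\in Z\mid Q(s)\in Y\}\,,
  \]
  and $Y$ and $Z$ are {\em nonconflicting\/} if $\overline{Y\|Z}=\overline Y\|\overline Z$.

  A nonblocking plant is given by its marked language $L_m\subseteq\Sigma^*$ and its generated language $L=\overline{L_m}$. The languages need not be regular. For $X\subseteq L$ and $Y\subseteq Q(L)$, let
  \begin{align*}
    N(X)&=P^{-1}P(\overline X)\cap L\,,\\
    N_{hi}(Y)&=P_{hi}^{-1}P_{hi}(\overline Y)\cap Q(L)\,.
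  \end{align*}
  By definition, $X$ is {\em normal\/} wrt $L$ and $P$ if $N(X)=\overline X$; the inclusion $N(X)\supseteq\overline X$ always holds. Likewise, $Y$ is normal wrt $Q(L)$ and $P_{hi}$ if $N_{hi}(Y)=\overline Y$. Unions of normal languages are normal, and hence $X$ and $Y$ have largest normal sublanguages, denoted by $\supN(X,L,P)$ and $\supN(Y,Q(L),P_{hi})$.

  \begin{defn}[\cite{KM20}]\label{moc}
    A prefix-closed language $L$ is {\em MOC\/} if, whenever $s\in L$ and $t'\in Q(L)$ satisfy $P_{hi}(Q(s))=P_{hi}(t')$, some $s'\in L$ has $Q(s')=t'$ and $P(s')=P(s)$.
  \end{defn}

\section{Preservation of Supremality}
\subsection{Normality}
  We now state and prove the theorem of Komenda and Masopust.

  \begin{thm}\label{main}
    Let $L=\overline{L_m}$ be MOC, let $K\subseteq Q(L_m)$, and let $H=\supN(K,Q(L),P_{hi})$. If $H$ and $L_m$ are nonconflicting, then
    \[
      \supN(K\|L_m,L,P)=H\|L_m\,.
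    \]
  \end{thm}
  \begin{pf}
    For $s\in L$, projection $Q$ maps the strings of $L$ with observation $P(s)$ {\em into\/} the strings of $Q(L)$ with observation $P_{hi}(Q(s))$, because $P_{hi}Q=Q_oP$. MOC says that this map is {\em onto}. The union over all $s\in\overline X$ gives
    \begin{equation}\label{id}
      Q(N(X))=N_{hi}(Q(X))\quad\text{for every } X\subseteq L\,.
    \end{equation}
    We substitute the two sides of the claim for $X$.

    Let $S=\supN(K\|L_m,L,P)$. By \eqref{id},
    \[
      N_{hi}(Q(S))=Q(N(S))=Q(\overline S)=\overline{Q(S)}\,.
    \]
    Thus, $Q(S)$ is a normal sublanguage of $K$, and so $Q(S)\subseteq H$, that is, $S\subseteq H\|L_m$.

    Let $T=H\|L_m$. Then $Q(T)=H$, since $H\subseteq Q(L_m)$. By \eqref{id},
    \[
      Q(N(T))=N_{hi}(H)=\overline H\,,
    \]
    and hence $N(T)\subseteq\overline H\|L=\overline T$ by nonconflictingness. Thus, $T$ is a normal sublanguage of $K\|L_m$, and so $T\subseteq S$.
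  \hfill$\qed$\end{pf}

  Before the errata, the theorem assumed nonconflictingness of $K$ rather than of $H$. The following example confirms that the corrected version is the one to prove.

  \begin{exmp}
    Let $\Sigma=\{\tau,b,u\}$, $\Sigma_o=\{b\}$, $\Sigma_{hi}=\{b,u\}$, $L_m=\{\eps,\tau b,\tau bu\}$, and $K=\{\eps,b\}$. Since $P=P_{hi}Q$, the plant is MOC. The languages $K$ and $L_m$ are nonconflicting, because $\overline{K\|L_m}=\{\eps,\tau,\tau b\}=\overline K\|L$. As $b$ and $bu$ have the same observation and $bu\notin\overline K$, we obtain $H=\{\eps\}$. However, $H\|L_m=\{\eps\}$ is not normal, since $\tau\in N(\{\eps\})$.
    \hfill$\diamond$
  \end{exmp}

\subsection{A Necessary and Sufficient Condition}
  The proof of Theorem~\ref{main} uses MOC only to obtain \eqref{id}. We now characterize the plants that satisfy \eqref{id}. Condition~(a) below relaxes the equality of observations in Definition~\ref{moc} to the prefix order.

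  \begin{thm}\label{exact}
    For a prefix-closed language $L$, the following are equivalent.
    \begin{itemize}
      \item[(a)] Whenever $s\in L$ and $t'\in Q(L)$ satisfy $P_{hi}(Q(s))=P_{hi}(t')$, there is $s'\in L$ such that $Q(s')=t'$ and $P(s')$ is a prefix of $P(s)$.
      \item[(b)] Identity \eqref{id} holds.
      \item[(c)] For every prefix-closed $K\subseteq Q(L)$,
        \[
          \supN(K\|L,L,P)=\supN(K,Q(L),P_{hi})\,\|\,L\,.
        \]
    \end{itemize}
    In particular, Theorem~\ref{main} remains true with (a) in place of MOC.
  \end{thm}
  \begin{pf}
    (a)$\Rightarrow$(b): The inclusion $\subseteq$ in \eqref{id} follows from $P_{hi}Q=Q_oP$ alone. If $t'\in N_{hi}(Q(X))$, then $P_{hi}(t')=P_{hi}(Q(s))$ for some $s\in\overline X$. Take $s'$ from (a). Since $P(\overline X)$ is prefix-closed, it contains $P(s')$. Hence $s'\in N(X)$, and $t'\in Q(N(X))$.

    (b)$\Rightarrow$(c): Let $H=\supN(K,Q(L),P_{hi})$. Then $\overline H$ is also a normal sublanguage of $K$, and so $H=\overline H$. Therefore, $H\|L$ is prefix-closed, that is, $H$ and $L$ are nonconflicting. The proof of Theorem~\ref{main} now applies with $L_m=L$.

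    (c)$\Rightarrow$(a): Given $s$ and $t'$, let $X$ consist of the strings of $L$ whose observation is a prefix of $P(s)$. This language is prefix-closed and normal. Put $K=Q(X)$ and $H=\supN(K,Q(L),P_{hi})$. Since $X\subseteq K\|L$, (c) gives $X\subseteq H\|L$, and hence $Q(s)\in H$. Normality of $H$ then yields $t'\in\overline H\subseteq K=Q(X)$, which is (a).
  \hfill$\qed$\end{pf}

  MOC clearly implies (a), but the converse is false.

  \begin{exmp}
    Let $L=\{\eps,o,h\}$, $\Sigma_o=\{o\}$, and $\Sigma_{hi}=\{h\}$. Then (a) holds with $s'=t'$, because $P(t')=\eps$ for both $t'\in\{\eps,h\}$. MOC fails for $s=o$ and $t'=h$, because no string of $L$ contains both events.
    \hfill$\diamond$
  \end{exmp}

\subsection{Relative Observability}
  Relative observability is due to \cite{CZW15}; we use it in the form given by \cite{KM20}. A language $R\subseteq C$ is {\em $C$-observable\/} wrt $L$ and $P$ if, for every event $\sigma$, the conditions $s\sigma\in\overline R$, $s'\in\overline C$, $s'\sigma\in L$, and $P(s)=P(s')$ imply $s'\sigma\in\overline R$. Let $\supRO(C,L)$ be the largest $C$-observable sublanguage of $C$, where $P_{hi}$ replaces $P$ on the high level. Theorem~13 of \cite{KM20} claims that
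  \begin{equation}\label{ro}
    \supRO(K\|L_m,L)\subseteq\supRO(K,Q(L))\,\|\,L_m
  \end{equation}
  if $L$ is MOC and $K$ and $L_m$ are nonconflicting. This claim, which the errata leave unchanged, fails even for finite prefix-closed languages.

  \begin{exmp}\label{exRO}
    Let $\Sigma=\{o,e,h\}$, $\Sigma_o=\{o\}$, $\Sigma_{hi}=\{e,h\}$, and
    \[
      L_m=L=\{\eps,e,h,he\}\cup\{o,oe,ho,heo\}\,.
    \]
    The two sets consist of the strings with observation $\eps$ and $o$, respectively. Projection $Q$ maps each of them onto $Q(L)=\{\eps,e,h,he\}$, and hence $L$ is MOC. The specification $K=\{\eps,e,h\}$ is prefix-closed, and so it does not conflict with $L$.

    On the high level, $P_{hi}(\eps)=P_{hi}(h)$, $h\in K$, and $he\in Q(L)\setminus\overline K$. Therefore, $e\notin\supRO(K,Q(L))$.

    On the low level, let $C=K\|L=\{\eps,e,h,o,oe,ho\}$ and $R=C\setminus\{e\}$; both are prefix-closed. The only strings $s'\sigma\in L\setminus R$ with $s'\in C$ are $e$ and $he$, and both have $\sigma=e$ and $P(s')=\eps$. The only string $se\in R$ is $oe$, which has $P(s)=o$. Hence $R$ is $C$-observable, and $oe\in\supRO(C,L)$. Since $Q(oe)=e$, inclusion \eqref{ro} does not hold.
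    \hfill$\diamond$
  \end{exmp}

  The argument given for \eqref{ro} assumes that the string provided by MOC for a high-level string ending with $e$ also ends with $e$. For $oe$ and $he$ above, the only such string is $heo$.

\section{Conclusion}
  For nonblocking MOC plants and nonconflicting high-level solutions, the preservation of supremal normal sublanguages follows from two substitutions into the identity $QN=N_{hi}Q$. When all strings are marked, this identity is exactly what preservation for all prefix-closed specifications requires. For relative observability, MOC is not sufficient, and we leave open which condition should replace it.

\end{document}
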